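\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Dev}{\operatorname{Dev}}
\newcommand{\DIC}{\operatorname{DIC}}

\title{Critical Run Lengths for Reference Posteriors of the Generalized Gamma Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several reference priors for the generalized gamma distribution give improper posteriors, and a modified prior has been proposed to repair this. We ask how long the Gibbs sampler must run before the repair makes a difference. With $n$ observations, the output has the usual normal limit up to a critical run length and collapses beyond it. For an improper posterior this length is $e^{nD}$, $e^{2nD}$, $(\log\log n)^{n}$ or $(\log\log n)^{2n}$, where $D$ is the Kullback-Leibler divergence from the true distribution to the log-normal family. All four cases occur among published priors. For the unmodified reference prior, the total number of draws near the true value is asymptotically exponential, and we find its scale with the exact constant. Simulated means and the DIC break down at $e^{nD}$ iterations whether the posterior is proper or not.
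\end{abstract}

\section{Introduction}

The generalized gamma (GG) distribution of Stacy (1962) is a three-parameter lifetime model that contains the Weibull and gamma distributions. The log-normal distribution lies on its boundary (Prentice, 1974), and so does the power function distribution. The likelihood does not vanish at these two boundaries, which is the source of the difficulties met with objective priors.

On the Bayesian side, Ramos \& Louzada (2014) showed that several reference priors give improper posteriors for every sample size. They modified one of them to obtain a proper posterior, simulated it with a Gibbs scheme, and reported credibility intervals, standard deviations and the deviance information criterion (DIC). Ramos et al.\ (2017) treated further priors, including that of Jeffreys. Ramos et al.\ (2023) gave necessary and sufficient conditions for propriety and for finite moments under priors with power-law tails. These results say whether an integral is finite. They do not say what a simulation of a given length returns.

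On the computational side, Hobert \& Casella (1996) showed that a Gibbs chain with an improper posterior is not positive recurrent, although its output may look entirely reasonable; see also Tak et al.\ (2018). For proper posteriors, Kamatani (2014) proved that data augmentation output has the correct large-sample limit, and Agrawal et al.\ (2026) studied exit times from spurious modes. We know of no earlier result that determines for how long the output from an improper posterior remains correct.

In this paper we determine that length for the GG distribution, for all the power-law priors proportional to $1/\mu$, where $\mu$ is the scale parameter. Theorem \ref{thm:crit} gives the critical run length for the empirical distribution of the draws. Two improper posteriors can behave very differently: the unmodified reference prior fails after $e^{nD}$ iterations, while the Jeffreys prior is as good as the modified prior in every run of exponential length. Theorem \ref{thm:life} gives the limit law of the escape time. Its scale is an explicit multiple of the likelihood ratio between the GG and log-normal models. Theorem \ref{thm:dic} shows that, for simulated means and the DIC, the modification is unnecessary below $e^{nD}$ iterations and insufficient above. Theorem \ref{thm:fixed} shows that under the modified prior the simulated DIC tends to $-\infty$ for every non-constant data set.

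The use of Dirichlet forms and Hardy inequalities to estimate escape times is classical (Muckenhoupt, 1972; Bovier \& den Hollander, 2015). Here the invariant measure may be infinite, and the barriers lie at the boundary of the model instead of at a saddle point. That the DIC penalty can be negative is also known (Spiegelhalter et al., 2002; Celeux et al., 2006; Xiao \& Rabe-Hesketh, 2026).

Section 2 describes the GG likelihood. Section 3 introduces the priors and the sampler and proves the basic estimates. Section 4 finds the critical run lengths, Section 5 treats means and the DIC, and Section 6 contains final comments.

\section{Generalized Gamma Distribution}

The GG density with parameter $\theta=(\phi,\mu,\alpha)\in(0,\infty)^3$ is
\[
f(t|\theta)=\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\{-(\mu t)^\alpha\},\qquad t>0 .
\]
Except in Theorem \ref{thm:fixed}, the data $t_1,t_2,\ldots$ are independent with parameter $\theta_*=(\phi_*,\mu_*,\alpha_*)$, and $I$ is the Fisher information at $\theta_*$. With $\psi$ the digamma function, put
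\[
s^2=\frac{\psi'(\phi_*)}{\alpha_*^2},\qquad
\beta=\frac{-\psi''(\phi_*)}{6\alpha_*\psi'(\phi_*)},\qquad
\Delta=\phi_*^2\psi'(\phi_*)^2-\psi'(\phi_*)-1,
\]
\begin{equation}\label{D}
D=\tfrac12\log\{2\pi e\,\psi'(\phi_*)\}-\log\Gamma(\phi_*)-\phi_*+\phi_*\psi(\phi_*).
\end{equation}
These constants are positive. In particular $\Delta=\mu_*^2\det I$, and $D$ is the divergence from the law of $\log t_1$ to the normal law with the same mean and variance.

Dividing the data by their geometric mean multiplies $\mu$ by a convergent factor and adds to the deviance a constant of order $O(n)$. None of our statements is affected, so we assume that $y_i=\log t_i$ satisfy $\sum_{i\le n}y_i=0$. Let
\[
K_n(\alpha)=\log\Big(\frac1n\sum_{i=1}^ne^{\alpha y_i}\Big),\qquad
K(\alpha)=\log\frac{\Gamma(\phi_*+\alpha/\alpha_*)}{\Gamma(\phi_*)}-\frac{\alpha}{\alpha_*}\psi(\phi_*).
\]
Both are convex and vanish at $0$ with their first derivatives. Almost surely, $K_n\to K$ with all derivatives on every interval $[0,A]$. Also $y_{\max}=\max_iy_i\sim\alpha_*^{-1}\log\log n$ almost surely, since the maximum of $n$ gamma variables is asymptotic to $\log n$.

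We fix a data sequence with these properties. From now on, probabilities refer only to the simulation, and $n$ is large. The positive constants $c,C$ do not depend on $n$. In statements restricted to $\alpha\le A$ they may depend on $A$. The symbol $\asymp$ means that a ratio lies between $c$ and $C$.

Write $J(x)=e^x-1-x$, $g(\phi)=\phi\log\phi-\phi-\log\Gamma(\phi)$ and $G=n\mu^\alpha e^{K_n(\alpha)}$. The deviance $\Dev(\theta)=-2\sum_i\log f(t_i|\theta)$ satisfies
\begin{equation}\label{dev}
\frac{\Dev(\theta)}{2n}=-\ell_n(\alpha,\phi)+\phi J\Big(\log\frac{G}{n\phi}\Big),\qquad
\ell_n(\alpha,\phi)=\log\alpha+g(\phi)-\phi K_n(\alpha).
\end{equation}
The classical bounds $\phi^{-1}+\frac12\phi^{-2}<\psi'(\phi)<\phi^{-1}+\phi^{-2}$ give
\begin{equation}\label{gb}
\tfrac12<-\phi^2g''(\phi)<1,\qquad \tfrac12<\phi g'(\phi)<1 .
\end{equation}
Thus $\ell_n(\alpha,\cdot)$ has a unique maximizer $\hat\phi(\alpha)$, the solution of $g'(\phi)=K_n(\alpha)$. Let $H_n(\alpha)=\ell_n(\alpha,\hat\phi(\alpha))$, and let $H$ be the same function with $K$ in place of $K_n$.

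\begin{proposition}\label{prop:H}
The functions $H_n$ and $H$ extend to $\alpha=0$, and $e^{nH_n(0)}$ is the maximized log-normal likelihood. On every $[0,A]$ we have $H_n\to H$ in $C^1$ and $H_n'(\alpha)=\beta+o(1)+O(\alpha)$. Moreover $H'>0$ on $[0,\alpha_*)$, $H'<0$ on $(\alpha_*,\infty)$, $H(\infty)=-\infty$, and
\[
H(\alpha_*)-H(0)=D,\qquad \alpha_*^2H''(\alpha_*)=-\frac{\Delta}{\phi_*\psi'(\phi_*)-1}.
\]
\end{proposition}

\begin{proof}
We have $H_n'=1/\alpha-\hat\phi K_n'$, and Stirling's formula gives $\hat\phi=1/(2K_n)+O(1)$ for small $\alpha$. Expanding $K_n$ at $0$ gives, uniformly in $n$,
\[
H_n(0)=-\tfrac12\log\{2\pi eK_n''(0)\},\qquad H_n'(\alpha)=-\frac{K_n'''(0)}{6K_n''(0)}+O(\alpha).
\]
This proves the first two sentences. At $\alpha_*$ the population maximizer is $\phi_*$. Substitution gives $H(\alpha_*)-H(0)=D$, $H'(\alpha_*)=0$ and
\[
\alpha_*^2H''(\alpha_*)=-1-\phi_*\psi'(\phi_*+1)+\{\phi_*^2\psi'(\phi_*)-\phi_*\}^{-1},
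\]
which simplifies to the stated value. Since $g(\phi)\le\log\phi$, we have $H(\alpha)\le\log\{\alpha/K(\alpha)\}\to-\infty$.

It remains to exclude a stationary point $\alpha\ne\alpha_*$. We use a Chebyshev system argument (Karlin \& Studden, 1966). Let $f_*$ be the true density of $y=\log t$, and let $f$ be its best GG approximation with that $\alpha$. The three population score equations say that $f-f_*$ is orthogonal to $1,\ y,\ e^{\alpha y},\ ye^{\alpha y}$. The function $\log(f/f_*)$ is a nonzero combination of $1,y,e^{\alpha y},e^{\alpha_*y}$. By Rolle's theorem, $f-f_*$ therefore has $j\le3$ sign changes. Some nonzero combination of the first $j+1$ of $1,y,e^{\alpha y},ye^{\alpha y}$ vanishes at those points. It has at most $j$ zeros counted with multiplicity, so it changes sign exactly there. It cannot be orthogonal to $f-f_*$, a contradiction.
\end{proof}

Fix a compact interval $W\subset(0,\infty)$, with $\alpha_*$ in its interior, on which $H>H(0)$. Let $\hat\theta$ maximize the likelihood subject to $\alpha\in W$, so that $\hat\theta$ is the consistent root of the likelihood equations. The likelihood ratio against the log-normal model is
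\[
\Lambda_n=\exp\{nH_n(\hat\alpha)-nH_n(0)\}=e^{nD+o(n)} .
\]

\section{Reference Bayesian Analysis}

We consider priors $\pi_1(\alpha)\pi_2(\phi)/\mu$, where $\pi_1,\pi_2$ are positive and continuous and
\[
\begin{aligned}
\pi_1(\alpha)&\sim\alpha^{q_0}\quad(\alpha\to0),&\qquad \pi_1(\alpha)&\asymp\alpha^{q_\infty}\quad(\alpha\to\infty),\\
\pi_2(\phi)&\asymp\phi^{r_0}\quad(\phi\to0),&\qquad \pi_2(\phi)&\sim\phi^{r_\infty}\quad(\phi\to\infty).
\end{aligned}
\]
The two relations $\sim$ fix the arbitrary constant factors. Define
\[
\kappa=q_0-2r_\infty-1,\qquad \lambda=r_0-q_\infty .
\]
We quote the following criterion (Ramos et al., 2023; Theorem 2.15 of the arXiv version).

\begin{proposition}\label{prop:proper}
For data that are not all equal, the posterior is proper if and only if $\kappa>0$, $\lambda>0$ and $n>\max(-q_0,-r_0)$.
\end{proposition}

When $n>\max(-q_0,-r_0)$ the conditional distributions are proper for all $\kappa,\lambda$. The scheme of Ramos \& Louzada (2014), with exact conditional draws, is as follows. Start from a fixed $\alpha_0>0$ and, for $k=0,1,\ldots$,
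\begin{enumerate}
\item draw $\phi_k$ given $\alpha_k$, with $\mu$ integrated out;
\item draw $G_k\sim\operatorname{Gamma}(n\phi_k,1)$ and solve $G_k=n\mu_k^{\alpha_k}e^{K_n(\alpha_k)}$ for $\mu_k$;
\item draw $\alpha_{k+1}$ given $\phi_k$, with $\mu$ integrated out.
\end{enumerate}
We write $\theta_k=(\phi_k,\mu_k,\alpha_k)$.

\subsection{The posterior density}

Put $u=\log\alpha$, and identify sets of values of $\alpha$ with the corresponding sets of values of $u$. After integrating out $\mu$, the posterior density of $(u,\log\phi)$ is proportional to
\begin{equation}\label{post}
\sqrt{\frac n{2\pi}}\,\pi_1(\alpha)\,w_n(\phi)\,e^{n\ell_n(\alpha,\phi)},\qquad w_n(\phi)=\pi_2(\phi)\,\phi^{1/2}\,\Gamma^*(n\phi).
\end{equation}
Here $\Gamma^*(x)=\Gamma(x)e^xx^{1/2-x}/\sqrt{2\pi}\asymp1+x^{-1/2}$, and $\Gamma^*(\infty)=1$.

The map $\gamma_n(u)=\log\hat\phi(e^u)$ is a decreasing bijection of $\mathbb R$. We replace $\phi$ by the coordinate $z=\gamma_n^{-1}(\log\phi)$, so that the ridge of the likelihood becomes the diagonal $z=u$. Let $p(u,z)$ be the density (\ref{post}) in these coordinates, and let $m(u)=\int p(u,z)\,dz$. We also write $m$ for the measure with this density, which may be infinite. Set
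\[
Z_n=m(W),\quad M_n=\sqrt2\,s^{-2r_\infty-1}n^{-\kappa}e^{nH_n(0)},\quad
\omega(v)=e^{\kappa v+\beta e^v},\quad \eta(x)=\frac{e^{-x^2}}{\sqrt\pi}.
\]

\begin{proposition}\label{prop:post}
Fix $A$ and $L$.
\begin{enumerate}
\item[(i)] For all $u$ and $t\ge0$, $\Pr(|z-u|>t\mid u)\le Ce^{-cn\min(t^2,t)}$.
\item[(ii)] If $u$ and $u'$ are within $L/\sqrt n$ of $z$, then $p(u,z)\ge e^{-o(n)}m(u')$, uniformly in $z$. If also $e^z\le A$, then $p(u,z)\ge c\sqrt n\,m(z)\exp(-C\sqrt n\,e^z)$.
\item[(iii)] For $u=v-\log n$, locally uniformly in $v$ and $x$,
\[
m(u)\sim M_n\omega(v),\qquad p(u,u+x/\sqrt n)\sim\sqrt n\,M_n\omega(v)\eta(x).
\]
\item[(iv)] For $\alpha\le A$, $m(u)\asymp\alpha^\kappa e^{nH_n(\alpha)}$. Uniformly for $\alpha\ge1$,
\[
m(u)=e^{O(n)}\alpha^{-\lambda}\{\alpha/K_n(\alpha)\}^n .
\]
In particular $m(u)\le e^{C(n+|u|)}$ for all $u$.
\item[(v)] $Z_n\sim\pi_1(\alpha_*)\pi_2(\phi_*)\{2\pi/(n\Delta)\}^{1/2}e^{nH_n(\hat\alpha)}$.
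\end{enumerate}
\end{proposition}

\begin{proof}
Write $\phi=\hat\phi(\alpha)e^\xi$. By (\ref{gb}), $-\partial\ell_n/\partial\xi=\phi\{g'(\hat\phi)-g'(\phi)\}$ equals $e^\xi-1$ times a factor in $[\frac12,1]$. Hence
\begin{equation}\label{J}
\tfrac12J(\xi)\le H_n(\alpha)-\ell_n(\alpha,\phi)\le J(\xi).
\end{equation}
Also $|\log\{w_n(\phi)/w_n(\hat\phi)\}|\le C(1+|\xi|)$. Therefore, for all $\alpha$,
\begin{equation}\label{mrough}
m(u)\asymp\pi_1(\alpha)w_n(\hat\phi)e^{nH_n(\alpha)},
\end{equation}
and the conditional density of $\xi$ lies between $c\sqrt n\,e^{-2nJ(\xi)}$ and $C\sqrt n\,e^{-nJ(\xi)/4}$.

Next,
\[
\gamma_n'=\frac{\hat\phi\,\alpha K_n'}{\hat\phi^2g''(\hat\phi)},\qquad \alpha H_n'=1-\hat\phi\,\alpha K_n',\qquad \tfrac12<\hat\phi K_n<1 .
\]
The ratio $\alpha K_n'/K_n$ is at least $1$. It is bounded for $\alpha\le A$, and it is at most $y_{\max}/K_n(1)$ for $\alpha\ge1$. So $\frac12\le|\gamma_n'|\le C\log n$ and $|\alpha H_n'|\le C\log n$ everywhere, while $\gamma_n'$ and $H_n'$ are bounded for $\alpha\le A$. Since $\xi=\gamma_n(z)-\gamma_n(u)$, these bounds and (\ref{mrough}) prove (i) and (ii).

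For $\alpha\le A$, $\hat\phi$ is bounded away from zero, and Laplace's method gives uniformly
\[
m(u)\sim\pi_1(\alpha)\pi_2(\hat\phi)\{\hat\phi\psi'(\hat\phi)-1\}^{-1/2}e^{nH_n(\alpha)} .
\]
In the same way, the conditional density of $\sqrt n\,\xi$ is asymptotic, on compact sets, to the centred normal density with variance $-1/\{\hat\phi^2g''(\hat\phi)\}$. As $\alpha\to0$ and $n\to\infty$, this variance tends to $2$, $\hat\phi\sim(s\alpha)^{-2}$ and $\gamma_n'\to-2$. With Proposition \ref{prop:H} we obtain (iii) and the first part of (iv). A second Laplace approximation gives (v).

For $\alpha\ge1$, $\hat\phi\asymp1/K_n$ is bounded. Hence $g(\hat\phi)=\log\hat\phi+O(1)$ and $H_n=\log(\alpha/K_n)+O(1)$. Since $c\le K_n/\alpha\le y_{\max}$, we have $\pi_1(\alpha)w_n(\hat\phi)=n^{O(1)}\alpha^{-\lambda}$. Now (\ref{mrough}) completes (iv).
\end{proof}

\subsection{The Dirichlet form}

Let $P$ be the transition operator of $u_k=\log\alpha_k$. Norms and inner products are those of $L^2(m)$. Since $P$ is a conditional expectation followed by its adjoint, it is a self-adjoint, positive semidefinite contraction (Liu et al., 1994). For $f$ bounded or in $L^2(m)$, let
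\[
\E(f)=\min_F\iint\{f(u)-F(z)\}^2p(u,z)\,du\,dz .
\]
The minimum is attained at the conditional mean of $f$, and $\E^{1/2}$ is a seminorm. We have $\E(f)=\langle f,f-Pf\rangle$ on $L^2(m)$, and $\E(1_B)=\int_BP(u,B^c)\,m(du)$. The choice $F=f$ gives
\begin{equation}\label{upper}
\E(f)\le\int E\big[\{f(u)-f(z)\}^2\mid u\big]\,m(du).
\end{equation}

For lower bounds, take a smooth probability density $j$ supported in $[-L,L]$, and put $\iota=\int j'^2/\eta$. By smoothly truncating $\eta$, we can make $\iota$ as close to $\int\eta'^2/\eta=2$ as we wish. Define
\[
\tilde f(z)=\int f(u)\sqrt n\,j(\sqrt n(z-u))\,du,\qquad
\Res_n(z)=\int\frac{n^2j'(\sqrt n(z-u))^2}{p(u,z)}\,du,
\]
\[
Q(a)=\int_a^\infty x^{-\kappa-1}e^{-\beta x}dx=\int_{\log a}^\infty\frac{dv}{\omega(v)},
\]
and let $u_W=\log\max W$.

\begin{proposition}\label{prop:hardy}
For $f\in L^2(m)$ and $u<u'$,
\begin{equation}\label{hardy}
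\{\tilde f(u')-\tilde f(u)\}^2\le\E(f)\int_u^{u'}\Res_n,\qquad \|f-\tilde f\|^2\le e^{o(n)}\E(f).
\end{equation}
Moreover $\Res_n\le e^{o(n)}/m$ uniformly on $\mathbb R$. If $a>0$, or if $a=0$ and $\kappa<0$, then
\begin{equation}\label{res}
\int_{\log(a/n)-L/\sqrt n}^{u_W}\Res_n\sim\frac{\iota\,n\,Q(a)}{M_n}.
\end{equation}
\end{proposition}

\begin{proof}
Let $F$ be the minimizer in $\E(f)$. Since $\int j'=0$,
\[
\tilde f'(z)=\int\{f(u)-F(z)\}\,n\,j'(\sqrt n(z-u))\,du .
\]
By the Cauchy-Schwarz inequality, $\tilde f'(z)^2\le\Res_n(z)\int\{f(u)-F(z)\}^2p(u,z)\,du$. A second application, in $z$, gives the first inequality in (\ref{hardy}).

For the second, $\{f(u)-\tilde f(u)\}^2$ is at most $C$ times the average of
\[
\{f(u)-F(z)\}^2+\{f(u')-F(z)\}^2
\]
over $u'$ and $z$ within $L/\sqrt n$ of $u$. For such points, Proposition \ref{prop:post}(ii) gives $m(u)\le e^{o(n)}\min\{p(u,z),p(u',z)\}$. Multiply by $m(u)$ and integrate. The same estimate gives $\Res_n\le e^{o(n)}/m$.

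Finally, $M_n\Res_n(v-\log n)/n\to\iota/\omega(v)$ by Proposition \ref{prop:post}(iii). On $[0,\max W]$ we have $H_n(\alpha)-H_n(0)\ge c\alpha$. So parts (ii) and (iv) bound $M_n\Res_n(v-\log n)/n$ by $C\exp(-\kappa v-ce^v)$ on the range of integration. Dominated convergence gives (\ref{res}).
\end{proof}

\subsection{The chain near the maximum}

Let $\nu$ be $m/Z_n$ restricted to $W$, and let $\Pr_\nu$ refer to the chain started from $\nu$. Since $m$ is invariant,
\begin{equation}\label{dom}
{\Pr}_\nu(\alpha_k\in B)\le m(B)/Z_n\qquad\text{for all }k\text{ and }B.
\end{equation}

\begin{proposition}\label{prop:start}
(i) From a fixed $\alpha_0$, the draws $\theta_0,\ldots,\theta_{n}$ lie in a fixed compact set with probability tending to one. For each $\delta>0$ there is $C$ such that $\Pr(\alpha_n\in B)\le C\nu(B)+\delta$ for all $B$ and all large $n$.

(ii) For each $M$ there is $A>\max W$ with $\E(1_{\alpha\le A})\le Z_ne^{-Mn}$. Consequently $\Pr_\nu(\max_{k\le N}\alpha_k>A)\le Ne^{-Mn}$.
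\end{proposition}

\begin{proof}
(i) Let $\phi$ range over a compact set, and let $U_n(\phi)$ maximize $\ell_n(e^u,\phi)$ in $u$. By convexity of $K_n$, $\ell_n(e^u,\phi)$ is below its maximum by at least $J(u-U_n(\phi))$. Its second derivative is bounded near the maximum. So the density of $u$ given $\phi$ is at most $C\sqrt n\exp\{-nJ(u-U_n(\phi))/4\}$.

The map $S_n(u)=U_n(\hat\phi(e^u))$ is increasing, and $S_n(u)-u$ has the sign of $H_n'(e^u)$. It converges in $C^1$ on compact sets. The limit has derivative $1/(1+\phi_*\Delta)<1$ at its only fixed point, $\log\alpha_*$. Take a compact interval $B_0$ with $u_0$ and $\log\alpha_*$ in its interior, and put $\hat u=\log\hat\alpha$. On $B_0$ the ratio $\{S_n(u)-\hat u\}/(u-\hat u)$ lies in $[0,\vartheta]$ for a fixed $\vartheta<1$.

From $u\in B_0$, the next value $u'$ therefore leaves $B_0$ with probability at most $e^{-cn}$, and
\[
E\big[\,|u'-\hat u|;\ u'\in B_0\big]\le\vartheta|u-\hat u|+C/\sqrt n .
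\]
This gives the first assertion and the tightness of $\sqrt n(u_n-\hat u)$. Given $\phi_{n-1}$ in a compact set, that variable has a bounded density. Under $\nu$, the density of $\sqrt n(u-\hat u)$ is bounded below on compact sets. The second assertion follows.

(ii) Put $d=|u-\log A|$. By (\ref{upper}), $\E(1_{\alpha\le A})\le C\int e^{-cn\min(d^2,d)}m(du)$. Since $m(u)\le e^{C(n+|u|)}$ and $Z_n=e^{O(n)}$, the part $d>d_0$ is small enough for some $d_0$ independent of $A$. The part $d\le d_0$ is small enough when $A$ is large, because $H(\infty)=-\infty$. The last assertion follows from (\ref{dom}) and the formula for $\E(1_B)$.
\end{proof}

Throughout, the run length $N=N_n$ is at least $n^3$, so that the first $n$ draws are negligible in all the averages below. By Proposition \ref{prop:start}(i), it then suffices to prove convergence in probability under $\Pr_\nu$.

Call a run \emph{regular} if the empirical distribution of $\sqrt n(\theta_k-\hat\theta)$, $0\le k<N$, converges weakly in probability to $\mathcal N(0,I^{-1})$. Credibility intervals computed from its quantiles then agree to first order with the Wald intervals. Call a run \emph{lost} if the proportion of its draws with $\alpha_k\in W$ tends to zero in probability. Bars denote averages over the run, and
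\[
\DIC_N=2\,\overline{\Dev}-\Dev(\bar\theta).
\]
The change of initial law above and the blocking argument below follow Kamatani (2014).

\begin{proposition}\label{prop:local}
Let $B\supset W$ be a fixed compact interval in $(0,\infty)$. If $\Pr_\nu(\alpha_k\in B)\to1$ uniformly in $k<N$, the run is regular. If $\Pr_\nu(\alpha_k\in B\text{ for all }k<N)\to1$, then also, in probability,
\begin{equation}\label{good}
\sqrt n(\bar\theta-\hat\theta)\to0,\qquad n\widehat\Sigma\to I^{-1},\qquad \DIC_N-\Dev(\hat\theta)\to6,
\end{equation}
where $\widehat\Sigma$ is the sample covariance matrix of the draws.
\end{proposition}

\begin{proof}
Consider the posterior restricted to $\alpha\in B$, which has mass $m(B)\sim Z_n$. Apply Laplace's method to (\ref{dev}), with tails controlled by Proposition \ref{prop:H}, by (\ref{J}) and by the gamma law of $G$. It shows that $\zeta=\sqrt n(\theta-\hat\theta)$ converges in total variation to $\mathcal N(0,I^{-1})$, and that $\Dev(\theta)-\Dev(\hat\theta)-\zeta^{\top}I\zeta\to0$ in probability. It also shows that $|\zeta|^2$ and $\Dev(\theta)-\Dev(\hat\theta)$ have bounded second moments. The conditional laws converge too. Hence $l$ consecutive draws from this start converge in total variation to $l$ steps of a stationary and ergodic Gaussian Gibbs chain.

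Cut the run into blocks of length $l$. By (\ref{dom}), the law of a block, on the event that it starts in $B$, is at most $1+o(1)$ times the law just described. So for a bounded continuous function of $\zeta$, the limiting $L^1$ error of the run average is at most that of an $l$-term average of the Gaussian chain. Letting $l\to\infty$ proves regularity.

By uniform integrability, the same argument applies to $\zeta$, $\zeta\zeta^\top$ and $\Dev(\theta)-\Dev(\hat\theta)$, each multiplied by $1_{\alpha\in B}$. The limits are $0$, $I^{-1}$ and $3$. Under the second hypothesis the indicators can be dropped. Finally $\bar\zeta\to0$ implies $\Dev(\bar\theta)-\Dev(\hat\theta)\to0$.
\end{proof}

\section{Length of the Simulation}

\subsection{The critical run length}

\begin{theorem}\label{thm:crit}
Define
\[
N_c=\begin{cases}
e^{nD}, & \kappa<0,\\
e^{2nD}, & \kappa=0,\\
(\log\log n)^{n}, & \kappa>0,\ \lambda<0,\\
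(\log\log n)^{2n}, & \kappa>0,\ \lambda=0.
\end{cases}
\]
The run is regular if $\limsup\log N/\log N_c<1$, and it is lost if $\liminf\log N/\log N_c>1$. If $\kappa>0$ and $\lambda>0$, every run is regular.
\end{theorem}

Table \ref{tab} applies the theorem to published priors. Its first, third and fifth rows are from Ramos \& Louzada (2014), and its second and fourth rows can be found in Ramos et al.\ (2023). The last row is included for the following reason. The conditional density of $\alpha$ printed in the arXiv version of Ramos \& Louzada (2014) omits the factor $1/\alpha$ produced by integrating out $\mu$. Taken literally, that sampler has the prior $\alpha\pi_M$ and an improper target. By the theorem, its runs of exponential length are nevertheless regular.

\begin{table}[ht]
\centering
\caption{Critical run lengths.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{l l c c c}
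\hline
Prior & Density & $\kappa$ & $\lambda$ & $N_c$\\ \hline
Reference $(\alpha,\mu,\phi)$ & $\sqrt{\psi'(\phi)}/(\alpha\mu)$ & $-1$ & $0$ & $e^{nD}$\\
Reference $(\alpha,\phi,\mu)$ & $\sqrt{\psi'(\phi)-1/\phi}/(\alpha\mu)$ & $0$ & $0$ & $e^{2nD}$\\
$\pi_\alpha$ & $\alpha\sqrt{\psi'(\phi)}/\mu$ & $1$ & $-2$ & $(\log\log n)^{n}$\\
Jeffreys & $\sqrt{\phi^2\psi'(\phi)^2-\psi'(\phi)-1}/\mu$ & $1$ & $0$ & $(\log\log n)^{2n}$\\
Modified, $\pi_M$ & $\alpha^{1/2-2\alpha/(1+\alpha)}\sqrt{\psi'(\phi)}/\mu$ & $1/2$ & $1/2$ & $\infty$\\
As printed & $\alpha\pi_M$ & $3/2$ & $-1/2$ & $(\log\log n)^{n}$\\ \hline
\end{tabular}
\end{table}

\begin{proof}
Attach the pair $(b,\varepsilon)=(e^{nD},\kappa)$ to the end $u\to-\infty$, and the pair $((\log\log n)^n,\lambda)$ to the end $u\to+\infty$. We have $y_{\max}-\alpha^{-1}\log n\le K_n(\alpha)/\alpha\le y_{\max}$. Hence Propositions \ref{prop:H} and \ref{prop:post}(iv),(v) give, uniformly at each end,
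\begin{equation}\label{ends}
\begin{aligned}
m(u)/Z_n&=b^{-1+o(1)}e^{-\varepsilon|u|}&&\text{for }|u|\ge\log n,\\
m(u)/Z_n&\ge b^{-1+o(1)}&&\text{on $W$ and from $W$ to }|u|=\log n .
\end{aligned}
\end{equation}
They also give
\begin{equation}\label{middle}
m([-\log n,\log n]\setminus W)=o(Z_n).
\end{equation}
For the part $\alpha>A$ of (\ref{middle}), use $K_n(\alpha)/\alpha\ge K_n(A)/A$ and take $A$ large.

\emph{Short runs.} At each end with $\varepsilon\le0$, choose $R=\log^2n$ if $\varepsilon<0$ and $R=b^{1-\delta}$ if $\varepsilon=0$, where $\delta>0$ is small. At such an end, let $f$ decrease linearly from $1$ at $|u|=R$ to $0$ at $|u|=2R$, and vanish beyond. Let $f=1$ everywhere else. By (\ref{ends}) and (\ref{middle}), $\|f-1_W\|^2=o(Z_n)$.

Apply (\ref{upper}) to each ramp. The points of that end with $R/2\le|u|\le3R$ contribute at most $Z_nb^{-1+o(1)}/R$. Any other point needs $|z-u|\ge c\max(R,|u|)$ to contribute. By Proposition \ref{prop:post}(i),(iv), these points give at most $e^{-cnR}$ in total, which is smaller. Thus $N\E(f)=o(Z_n)$ when $\limsup\log N/\log N_c<1$ and $\delta$ is small enough. If $\kappa,\lambda>0$, then $f\equiv1$ and $\E(f)=0$.

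The spectral theorem gives $\langle f,P^kf\rangle\ge\|f\|^2-k\E(f)$. Hence
\[
{\Pr}_\nu(\alpha_k\in W)=\langle1_W,P^k1_W\rangle/Z_n\to1
\]
uniformly in $k<N$, and Proposition \ref{prop:local} applies.

\emph{Long runs.} Use the end that determines $N_c$, where $\varepsilon\le0$. Let $f\in L^2(m)$, $u\in W$ and $R\ge2\log n$, and let $z$ lie at that end with $R\le|z|\le2R$. By (\ref{hardy}),
\[
\tilde f(u)^2\le2\tilde f(z)^2+2\E(f)\Big|\int_z^u\Res_n\Big| .
\]
By (\ref{ends}) and Jensen's inequality, the average of $\tilde f(z)^2$ over these $z$ is at most $b^{1+o(1)}\|f\|^2/(Z_nR)$. The integral is at most $b^{1+o(1)}R'/Z_n$, where $R'=R$ if $\varepsilon=0$ and $R'=1$ if $\varepsilon<0$. Integrating over $W$ and using the second part of (\ref{hardy}), we get
\[
\|f1_W\|^2\le b^{1+o(1)}\big\{\|f\|^2/R+R'\E(f)\big\}.
\]

Take $f=P^k1_W$. Then $\|f\|^2\le Z_n$, $\E(f)\le Z_n/k$ by the spectral theorem, and $\Pr_\nu(\alpha_k\in W)^2\le\|f1_W\|^2/Z_n$. With $R=k$ if $\varepsilon<0$ and $R=\sqrt k$ if $\varepsilon=0$, this squared probability is at most $b^{1+o(1)}/k$ and $b^{1+o(1)}/\sqrt k$ respectively. It tends to zero uniformly in $k\ge N/n$, so the run is lost.
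\end{proof}

\subsection{The lifetime of the reference posterior}

At the log-normal boundary we can find the exact constant. Let $\tau_a=\min\{k:\alpha_k<a/n\}$. Let $V$ be the total number of $k\ge0$ with $\alpha_k\in W$ in an infinitely long run. Put
\begin{equation}\label{T}
T_n(a)=2\sqrt{\pi/\Delta}\;\pi_1(\alpha_*)\,\pi_2(\phi_*)\,s^{2r_\infty+1}\,Q(a)\,n^{\kappa+1/2}\Lambda_n .
\end{equation}

\begin{theorem}\label{thm:life}
For every prior in the class and every $a>0$, $\tau_a/T_n(a)$ converges in distribution to the exponential law with mean one. If $\kappa<0$, so does $V/T_n(0)$. In particular, for the reference prior $\sqrt{\psi'(\phi)}/(\alpha\mu)$,
\begin{equation}\label{Tref}
T_n(0)=\frac{12\sqrt\pi\,\psi'(\phi_*)^{3/2}}{|\psi''(\phi_*)|\sqrt\Delta}\;\frac{\Lambda_n}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:post}(v), $T_n(a)\sim2nQ(a)Z_n/M_n$. Take $A$ from Proposition \ref{prop:start}(ii) with $M=D+1$, and let $B=\{a/n\le\alpha\le A\}$. Then $m(B)\sim Z_n$. An exit through $A$ within $O(T_n(a))$ steps has probability $o(1)$.

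\emph{A test function.} Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(v)=0$ for $v\le\log a$ and $\chi(v)=1$ for $v\ge v_1$. The infimum of $\int\chi'^2\omega$ over all such $\chi$ and $v_1$ is $1/Q(a)$. Apply (\ref{upper}) to $\chi(u+\log n)$, and let $d$ be the distance from $v=u+\log n$ to $[\log a,v_1]$. By Proposition \ref{prop:post}(i),(iii), the points with $d\le1$ contribute
\[
\frac{M_n}{2n}\Big\{\int\chi'^2\omega+o(1)\Big\}.
\]
A point with $d>1$ contributes at most $Ce^{-cnd}m(u)$. If $\alpha\le n^{-1/2}$, then $m(u)\le M_ne^{C\sqrt n+Cd}$. If $\alpha>n^{-1/2}$, then $d\ge c\max(\log n,|u|)$ and $m(u)\le e^{C(n+|u|)}$. Both ranges give $o(M_n/n)$, and so does $\E(1_{\alpha\le A})$.

Hence, for any $\delta>0$, a suitable $f_0=\chi(u+\log n)1_{\alpha\le A}$ is supported in $B$ and satisfies
\begin{equation}\label{test}
\|f_0-1_B\|^2=o(Z_n),\qquad \E(f_0)/\|f_0\|^2\le(1+\delta)/T_n(a).
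\end{equation}

\emph{The matching bound.} Let $f$ be supported in $B$, so that $\tilde f$ vanishes below $\log(a/n)-L/\sqrt n$. By (\ref{hardy}) and (\ref{res}),
\[
\tilde f(u)^2\le\{\iota/2+o(1)\}\,T_n(a)\,\E(f)/Z_n\qquad(u\le u_W).
\]
For $u_W<u\le\log A$ we must add $\E(f)\int_{u_W}^u\Res_n$. This is at most $e^{o(n)}\E(f)/m(u)$, because $H$ is decreasing there. Integrate over $B$, use the second part of (\ref{hardy}), and take $\iota$ near $2$. Since $T_n(a)=e^{nD+o(n)}$, we obtain
\begin{equation}\label{poinc}
\|f\|^2\le(1+\delta)\,T_n(a)\,\E(f).
\end{equation}

\emph{The exponential law.} Let $P_B=1_BP1_B$. Then $h_k=P_B^k1_B$ is the probability of staying in $B$ up to time $k$, as a function of the starting point. Jensen's inequality for the spectral measure of $f_0$ gives
\[
\{1-\E(f_0)/\|f_0\|^2\}^k\le\langle f_0,P_B^kf_0\rangle/\|f_0\|^2\le\|P_B\|^k .
\]
Let $k\sim xT_n(a)$. Since $\delta$ is arbitrary, (\ref{test}) and (\ref{poinc}) yield $\langle1_B,h_k\rangle/Z_n\to e^{-x}$. Hence also $\|h_k\|^2/Z_n=\langle1_B,h_{2k}\rangle/Z_n\to e^{-2x}$, and so $h_k\to e^{-x}$ in $L^2(\nu)$. Proposition \ref{prop:start}(i) now proves the first claim, both under $\nu$ and from a fixed start.

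\emph{The total number of visits.} Let $\kappa<0$. Then $m$ is bounded below near $-\infty$, so $\tilde f(-\infty)=0$ for every $f\in L^2(m)$. Using (\ref{res}) with $a=0$, we obtain as above
\[
\|f1_W\|^2\le(1+\delta)\,T_n(0)\,\E(f).
\]
For $f=\sum_{k<l}P^k1_W$ we have $\E(f)=\langle f,1_W-P^l1_W\rangle\le\langle f,1_W\rangle$, and $\langle f,1_W\rangle^2\le Z_n\|f1_W\|^2$. Letting $l\to\infty$ gives $E_\nu V\le(1+\delta)T_n(0)$.

Let $V_a\le V$ count the visits to $W$ before $\tau_a$. By (\ref{dom}), the expected time spent in $B\setminus W$ during $O(T_n(a))$ steps is $o(T_n(a))$. So $(\tau_a-V_a)/T_n(a)\to0$ in probability. Fatou's lemma then gives
\[
\limsup_nE_\nu(V-V_a)/T_n(0)\le1-Q(a)/Q(0).
\]
The right side tends to zero with $a$. With Proposition \ref{prop:start}(i), this proves the second claim. For (\ref{Tref}), take $\kappa=-1$, $r_\infty=-\frac12$ and $Q(0)=1/\beta$.
\end{proof}

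For Weibull data, (\ref{Tref}) is about $76\,\Lambda_n/\sqrt n$. By (\ref{T}), the modified prior delays the first excursion to $\alpha<1/n$ only by a factor of order $n^{3/2}$. The Jeffreys prior, whose posterior is improper, delays it by a factor of order $n^2$.

\section{Simulated Means and Model Comparison}

When $\kappa>0$, excursions toward the log-normal boundary take up too little time to affect the quantiles. One excursion is nevertheless enough to ruin an average. We shall use a bound that follows from $K_n\ge0$ and $\log\Gamma\ge-1$:
\begin{equation}\label{plug}
\Dev(\bar\theta)/(2n)\ge e^Y-\bar\phi\,Y-\log\bar\alpha-1,\qquad Y=\bar\alpha\log\bar\mu .
\end{equation}

\subsection{Large samples}

\begin{theorem}\label{thm:dic}
Take any prior in the class, with proper or improper posterior, and let $n^{-1}\log N\to\rho\in(0,\infty)$. If $\rho<D$, then (\ref{good}) holds. If $\rho>D$, there is $\delta>0$ such that, with probability tending to one,
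\[
\bar\mu\ge\exp(e^{\delta n})\qquad\text{and}\qquad\DIC_N\le-\exp(e^{\delta n}).
\]
\end{theorem}

\begin{proof}
All assertions about the run hold with probability tending to one. By Proposition \ref{prop:start}, the run stays in $\alpha\le A$ for some fixed $A$.

Let $\rho<D$, and choose $a_0<\min W$ with $H(\alpha_*)-H(a_0)>\rho$. By Theorem \ref{thm:life} the run stays above $1/n$. By Proposition \ref{prop:post}(iv), $m(1/n\le\alpha\le a_0)=o(Z_n/N)$. So (\ref{dom}) shows that the run stays in $[a_0,A]$, and Proposition \ref{prop:local} applies.

Let $\rho>D$. Choose $d>0$ with $\rho'=D+d\max(\kappa,0)<\rho$, taking $d=\rho+1$ if $\kappa\le0$. Put $B=\{e^{-dn}\le\alpha\le A\}$. For $-dn-1\le z\le u\le\log A$ we have $m(u)/m(z)\le e^{n\rho'+o(n)}$. Proposition \ref{prop:hardy} therefore gives $\|f\|^2\le e^{n\rho'+o(n)}\E(f)$ for $f$ supported in $B$. The $\Pr_\nu$-probability of staying in $B$ for $\lfloor N/2\rfloor$ steps is at most
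\[
\{m(B)/Z_n\}^{1/2}\big(1-e^{-n\rho'-o(n)}\big)^{\lfloor N/2\rfloor},
\]
which tends to zero because $m(B)/Z_n=e^{O(n)}$. Thus $X=\max_{k<N}1/\alpha_k\ge e^{dn}$.

If $\kappa>0$, the run is regular by Theorem \ref{thm:crit}, so $\bar\alpha\ge c$. If $\kappa\le0$, we use $\bar\alpha\ge\alpha_0/N$. In both cases $\min(X,\bar\alpha X)\ge e^{\delta n}$ for some $\delta>0$.

By (\ref{J}) and Chernoff's bound for the gamma law, the relations $\phi_k\asymp\alpha_k^{-2}$ and $G_k\asymp n\phi_k$, with suitable constants, fail at a given step with probability at most $e^{-(\rho+1)n}$. So they hold throughout the run. They imply
\[
\alpha_k\log\mu_k=2\log(1/\alpha_k)+O(1),\qquad\bar\phi\le CX^2,\qquad\overline{\Dev}\le CnX^2,
\]
the last by (\ref{dev}) and (\ref{J}). Looking at the draw with $\alpha_k=1/X$, we get
\[
\log\bar\mu\ge X(2\log X-C)-\log N\ge X\log X .
\]
This proves the bound on $\bar\mu$. It also gives $Y\ge e^{\delta n}\log X$, and hence $X^2\le e^{Y/2}$. Now (\ref{plug}) yields
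\[
\DIC_N\le2n\{C(1+Y)e^{Y/2}-e^Y\}\le-e^Y\le-\exp(e^{\delta n}).\qedhere
\]
\end{proof}

\subsection{A fixed data set}

The last result makes no assumption about the source of the data.

\begin{theorem}\label{thm:fixed}
Fix $t_1,\ldots,t_n>0$, not all equal, and a prior in the class with a proper posterior, for example the modified reference prior. Then $\DIC_N\to-\infty$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
The chain has a positive transition density, so it is Harris ergodic (Tierney, 1994). Averages of nonnegative functions converge almost surely to their posterior expectations, finite or not. Apply Proposition \ref{prop:proper} to the prior multiplied by powers of $\alpha$ and $\phi$. It shows that $|\log\alpha|$ and $|\log\phi|$ are integrable, and that $E\phi^l=\infty$ for $l\ge\kappa/2$.

The posterior density of $(\alpha,\phi)$ has the form $f_1(\alpha)f_2(\phi)e^{-n\phi K_n(\alpha)}$. The function $f_2$ is comparable to a power at both ends, so $f_2(2\phi)\le Cf_2(\phi)$. The substitution $\phi\mapsto2\phi$ gives
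\begin{equation}\label{expmom}
E\exp\{n\phi K_n(\alpha)/2\}<\infty .
\end{equation}
In (\ref{dev}) we have $|g(\phi)|\le C(1+|\log\phi|)$, and the last term has conditional mean $\phi g'(n\phi)\le1/n$. So the deviance is integrable, and $\overline{\Dev}$ has a finite limit.

For each integer $l\ge1$ we claim that $E[\phi^l;\,\mu<\phi^l]<\infty$. On $\alpha\ge1/(l+1)$ this follows from (\ref{expmom}). Suppose that $\alpha<1/(l+1)$, that $\phi$ is large and that $G\ge n\phi/2$. Then
\[
\mu\ge(G/n)^{1/\alpha}e^{-y_{\max}}\ge(\phi/2)^{l+1}e^{-y_{\max}}\ge\phi^l .
\]
Since $\Pr(G<n\phi/2\mid\alpha,\phi)\le e^{-c\phi}$, the claim follows.

Consequently $(\bar\phi)^l\le\overline{\phi^l}\le\bar\mu+O(1)$ almost surely, for every $l$. Hence $\bar\mu\to\infty$ and $\log\bar\mu/\log(2+\bar\phi)\to\infty$. As $\liminf\bar\alpha>0$, we get $Y\to\infty$, $\bar\phi\le e^{o(Y)}$ and eventually $\bar\alpha\le Y$. By (\ref{plug}), $\Dev(\bar\theta)\to\infty$.
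\end{proof}

Thus, in a long enough run, the DIC prefers the GG model to every competitor whose own DIC converges, whatever the data. Ramos \& Louzada (2014) report a DIC advantage of $166$ for the GG over the Weibull model with $30$ observations, against a BIC advantage of $23$. That contrast suggested the results of this section, but we do not claim that their particular value arose in this way.

\section{Final Comments}

Propriety alone says little about a finite simulation from a GG posterior. In runs of exponential length, the reliability of credibility intervals depends on the sign of $\kappa$ and not on $\lambda$. The modified reference prior protects these intervals because it makes $\kappa$ positive. Simulated means and the DIC have the threshold $e^{nD}$ under every prior considered.

The exponent is small. It equals $0.190$, $0.091$ and $0.017$ for $\phi_*=0.4$, $1$ and $5$. For the $31{,}000$ iterations used by Ramos \& Louzada (2014), the equation $N=e^{nD}$ corresponds to sample sizes of about $54$, $114$ and $590$. These figures ignore the prefactor in (\ref{T}) and are only indicative.

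Three limitations should be noted. First, all results except Theorem \ref{thm:fixed} are asymptotic with $\theta_*$ fixed. Since $\log\log n$ grows very slowly, the boundary $\alpha\to\infty$ may be reached first when $n$ is moderate and $\phi_*$ is small. Second, we have treated exact conditional draws, and we have not analysed their replacement by Metropolis-Hastings steps. Third, the DIC depends on the parametrization, and our statements concern the parameters $(\phi,\mu,\alpha)$.

\end{document}
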